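\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Sgn}{Sgn}
\newcommand{\av}{\mathrm{av}}
\newcommand{\mean}[1]{\langle #1\rangle}

\title{Gradient- and Newton-Based Unit Vector Extremum Seeking:\\
A Counterexample and a Short Proof for a Corrected Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the finite-time convergence theorems of Luo, Rodrigues, Oliveira and Krstic for unit vector extremum seeking on static quadratic maps. Each theorem makes one assertion about an average system and one about the actual loop. We prove the first in a few lines, with the original constants. The second is false for the loop as written: when the output keeps its sign, the gradient law and the scalar Newton law bring the input back to its initial value after every dither period. We therefore make one change, averaging the demodulated signals over the last period before they are used. For the corrected gradient loop, with distinct, commensurate and sufficiently high frequencies, we prove the claimed input and output bounds from every initial condition, with an explicit residual. For the corrected Newton loop we also need a nonresonance condition and an invertibility condition on the initial Hessian guess. Its frequency threshold depends on the initial data, and its residual has one more term, inversely proportional to the Riccati gain. The proofs rest on two elementary lemmas and use no averaging theorem.
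\end{abstract}

\section{Introduction}

Extremum seeking control (ESC) steers the input of an unknown map toward an optimizer using only measurements of the output. In its classical form, a sinusoid is added to the input, and the demodulated output serves as a gradient estimate \cite{KW}. Newton-based versions also estimate the Hessian, so that the designer can assign the convergence rate \cite{MMB,GKN}.

Sliding modes have entered ESC through dither-free searches \cite{POA,Kim} and through nonsmooth functions of a gradient estimate. The second approach draws on the finite-time convergence of unit vector control \cite{Baida} and of normalized gradient flows \cite{Cortes}. Poveda and Krsti\'c \cite{PK} place a low-pass filter ahead of a non-Lipschitz feedback and obtain practical fixed-time convergence by averaging and singular perturbations. Guay and Benosman \cite{GB} give a finite-time Newton scheme, also analyzed by averaging.

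Luo, Rodrigues, Oliveira and Krstic \cite{LROK} normalize the demodulated output directly; see also \cite{SCOK} and the survey \cite{Oliveira}. Their main result, Theorem~1 of the arXiv preprint to which we refer throughout, has two parts. First, an average system reaches the optimizer in finite time. Second, the actual input approaches the optimizer within a linearly decreasing envelope, up to an error $\mathcal O(a+1/\omega)$, where $a$ and $\omega$ are the dither amplitude and frequency. Their Theorem~2 is the Newton counterpart. The arguments combine trigonometric expansions, a change of time scale, a comparison lemma and Plotnikov's averaging theorem \cite{Plotnikov}.

Our aim is a simpler proof. The theorems cannot be proved exactly as printed, because their second parts are false (Proposition~\ref{prop:stall} and Section~\ref{sec:newtonlaw}). We prove the first parts as stated. We then insert a moving average over one dither period and, for sufficiently high frequencies, prove the second part of the gradient theorem for this corrected loop, with the same envelope and settling time (Theorem~\ref{thm:grad}). The argument is short because a unit vector law has bounded speed. The estimate barely moves during one period, so the moving average is close to the true gradient along every trajectory, and a single differential inequality finishes the proof. The same two steps handle the corrected Newton loop, under nonresonance and initialization conditions and with an extra residual due to the initial Hessian error (Theorem~\ref{thm:newton}).

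The ingredients have precedents. Filtering before the nonlinearity is the arrangement of \cite{PK}, and moving-average filters were used in ESC by Haring, van de Wouw and Ne\v si\'c \cite{HWN}. Integrating over the last period and bounding the drift of the state is the idea of the time-delay approach to averaging \cite{FZ,ZF}. Our Lyapunov function is the square root of the one in \cite{LROK}, a standard choice in sliding mode control. The contributions here are the counterexample and the direct proof obtained by combining these ideas.

\section{Gradient-based Unit Vector Extremum Seeking Control}

Consider the static map
\begin{equation}\label{eq:map}
y=J(\theta)=Q^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad \theta\in\mathbb R^n,
\end{equation}
with $H$ symmetric and invertible. The input is $\theta=\hat\theta+S(t)$, where $\dot{\hat\theta}=u$, and the estimation error is $\tilde\theta=\hat\theta-\theta^*$. The dither and demodulation signals have components
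\[
S_i(t)=a_i\sin(\omega_it),\qquad M_i(t)=\frac{2}{a_i}\sin(\omega_it),\qquad a_i\ne0 .
\]

\begin{assumption}\label{ass:one}
The frequencies are $\omega_i=\omega_i'\omega$, where $\omega>0$ and the $\omega_i'$ are fixed, distinct positive integers.
\end{assumption}

Any distinct positive frequencies with rational ratios have this form, and $T=2\pi/\omega$ is a common period. Norms are Euclidean or induced, and $s_+=\max\{s,0\}$. For a gain matrix $K$, not necessarily diagonal, put
\[
h=\|H\|,\qquad k=\|K\|,\qquad a=\Big(\sum_i a_i^2\Big)^{1/2},\qquad m=2\Big(\sum_i a_i^{-2}\Big)^{1/2}.
\]
Then $\|S\|\le a$, $\|M\|\le m$ and $\tilde\theta(0)=\theta(0)-\theta^*$. Let $\Sgn(g)=\{g/\|g\|\}$ for $g\neq0$, and let $\Sgn(0)$ be the closed unit ball. Solutions are locally absolutely continuous and satisfy their inclusions almost everywhere.

Given a Hurwitz matrix $A$, take any symmetric $P,Q>0$ with $A^\top P+PA=-Q$, and set
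\begin{equation}\label{eq:const}
\kappa=\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad
\nu=\frac{\lambda_{\min}(Q)}{2\lambda_{\max}(P)} .
\end{equation}

\subsection{Gradient-based Unit Vector Control Law}

The law of \cite{LROK} is
\begin{equation}\label{eq:raw}
u\in K\Sgn(\hat G),\qquad \hat G(t)=M(t)y(t),
\end{equation}
with $A=HK$ Hurwitz. The average system assigned to it there is
\begin{equation}\label{eq:av}
\dot{\hat G}_{\av}\in HK\Sgn(\hat G_{\av}),\qquad \hat G_{\av}(0)=H\tilde\theta(0).
\end{equation}
Define
\begin{equation}\label{eq:b}
t_S=\frac{\|H\tilde\theta(0)\|}{\nu},\qquad
b(t)=\begin{cases}\kappa\|H^{-1}\|\big(h\|\tilde\theta(0)\|-\nu t\big),&t<t_S,\\ 0,&t\ge t_S.\end{cases}
\end{equation}
In this notation, \cite[Theorem~1]{LROK} asserts that $\hat G_{\av}$ vanishes by time $t_S$, which is $\omega t_S$ in the scaled time used there. It also asserts that, for large $\omega$,
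\begin{equation}\label{eq:claim}
\|\theta(t)-\theta^*\|\le b(t)+\mathcal O\Big(a+\frac1\omega\Big),\qquad
|y(t)-Q^*|\le 2h\,b(t)^2+\mathcal O\Big(a^2+\frac1{\omega^2}\Big).
\end{equation}

\subsection{Closed-loop System}\label{sec:loop}

Since $y$ is a scalar, the law \eqref{eq:raw} depends on the measurement only through its sign.

\begin{proposition}\label{prop:stall}
Suppose that $J$ has no zero in the closed ball of radius $a+kT$ centered at $\theta(0)$. Then every solution under \eqref{eq:raw} satisfies $\theta(jT)=\theta(0)$ for $j=1,2,\dots$
\end{proposition}

\begin{proof}
Since $\|u\|\le k$, the input stays in that ball on $[0,T]$, so $y$ has a constant sign $\sigma$ there. Hence $u=\sigma KM/\|M\|$ almost everywhere on $[0,T]$. The function $M/\|M\|$ is odd and $T$-periodic, so its integral over a period is zero. Thus $\theta(T)=\theta(0)$, and the argument repeats.
\end{proof}

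If $H>0$ and $Q^*>0$, the hypothesis holds for all gains, amplitudes, frequencies and initial conditions. For any map \eqref{eq:map}, it holds whenever $J(\theta(0))\ne0$ and $a$ and $1/\omega$ are small. The distance $\|\theta(jT)-\theta^*\|$ then stays at its initial value. In contrast, \eqref{eq:claim} requires this distance, for $jT\ge t_S$, to vanish as $\omega\to\infty$ and then $a\to0$. So \eqref{eq:claim} is false for \eqref{eq:raw}, even for initial conditions arbitrarily close to $\theta^*$.

\begin{remark}
The faulty step is the derivation of \eqref{eq:av}. It treats $\hat G$ as constant over a period, although $\hat G=My$ oscillates with an amplitude that does not decrease with $\omega$. Dropping the term quadratic in $\tilde\theta$, as is done in \cite{LROK}, does not help: it replaces $y$ by $Q^*+S^\top H\tilde\theta+\frac12S^\top HS$, which again keeps its sign when $Q^*\neq0$ and $a$ is small. The example $H>0$, $Q^*>0$ also violates the local convergence postulated in \cite[Section~2.1]{LROK}.
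\end{remark}

To obtain the behavior described by \eqref{eq:av}, we take the mean before normalizing. Write $\mean{f}(t)=\frac1T\int_{t-T}^tf(s)\,ds$. The \emph{corrected law} is
\begin{equation}\label{eq:law}
u\in K\Sgn(g),\qquad g=\mean{My}.
\end{equation}
To fill the window, the dither starts at time $-T$, with $\hat\theta$ held at $\hat\theta(0)$ on $[-T,0]$. No new tuning parameter or knowledge of the map is required.

Solutions exist by the method of steps. Indeed, $\dot g=M(t)[y(t)-y(t-T)]/T$, and on each interval $[jT,(j+1)T]$ the delayed term is a known continuous function. The pair $(\hat\theta,g)$ therefore obeys a differential inclusion whose right-hand side is upper semicontinuous with nonempty compact convex values. Such an inclusion has local solutions, and they can be continued as long as they remain bounded \cite[\S7]{Filippov}. Since $\|u\|\le k$, they extend to all $t\ge0$. Uniqueness is not needed.

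\subsection{Averaging over One Period}

\begin{lemma}\label{lem:window}
Let Assumption~\ref{ass:one} hold, let $kT\le2a$, and let $\hat\theta$ be $k$-Lipschitz on $[t-T,t]$. Then
\[
\|g(t)-H\tilde\theta(t)\|\le mhkT\big(\|\tilde\theta(t)\|+2a\big).
\]
\end{lemma}

\begin{proof}
Fix $t$. With the estimate frozen at $\hat\theta(t)$, the output would be
\begin{equation}\label{eq:frozen}
y_0(s)=J(\hat\theta(t))+S(s)^\top H\tilde\theta(t)+\tfrac12S(s)^\top HS(s).
\end{equation}
The first and last terms are even in $s$, while $M$ is odd and $\mean{MS^\top}=I$. Hence $\mean{My_0}=H\tilde\theta(t)$. For $s\in[t-T,t]$, the drift $e=\hat\theta(s)-\hat\theta(t)$ has norm at most $kT\le 2a$, so
\begin{equation}\label{eq:drift}
|y(s)-y_0(s)|=\big|e^\top H\big(\tilde\theta(t)+S(s)+\tfrac12e\big)\big|\le hkT\big(\|\tilde\theta(t)\|+2a\big).
\end{equation}
The claim follows from $\|M\|\le m$.
\end{proof}

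To pass from vectors to their directions, we use the familiar inequality (cf.\ \cite{MS})
\begin{equation}\label{eq:unit}
\Big\|v-\frac{z}{\|z\|}\Big\|\le\frac{2\|w-z\|}{\|z\|}\qquad\text{for } z\ne0,\ v\in\Sgn(w).
\end{equation}
It follows from $\|v\|\le1$ and the identity $\|z\|v-z=(\|z\|-\|w\|)v+(w-z)$, which also holds for $w=0$.

\subsection{Stability Analysis}

One estimate serves both average systems and both corrected loops. The term $\beta$ is needed only in the Newton case.

\begin{lemma}\label{lem:reach}
Let $A,\kappa,\nu$ be as in \eqref{eq:const}. Let $r\ge0$, $0\le\varepsilon\le\nu$, and $\beta(t)\ge0$ with $B=\int_0^\infty\beta<\infty$. Suppose that $z:[0,\tau)\to\mathbb R^n$ is locally absolutely continuous and that
\[
\Big\|\dot z-A\frac{z}{\|z\|}\Big\|\le\varepsilon+\beta(t)\qquad\text{for almost every $t$ with }\|z(t)\|>r .
\]
Then, on $[0,\tau)$,
\[
\|z(t)\|\le\kappa\Big[\big(\|z(0)\|-\nu t\big)_++r+\frac{\varepsilon}{\nu}\|z(0)\|+B\Big].
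\]
\end{lemma}

\begin{proof}
The norm $W(z)=\sqrt{z^\top Pz/\lambda_{\max}(P)}$ satisfies $\|z\|/\kappa\le W(z)\le\|z\|$. For $z\ne0$ we therefore have $\|\nabla W\|\le1$ and
\[
\nabla W(z)^\top A\frac{z}{\|z\|}=-\frac{z^\top Qz}{2\lambda_{\max}(P)\,W(z)\,\|z\|}\le-\nu .
\]
So $\dot W\le-(\nu-\varepsilon)+\beta$ almost everywhere on $\{\|z\|>r\}$. If $\|z(s)\|\le r$ for some $s\le t$, integrating from the last such $s$ gives $W(z(t))\le r+B$. Otherwise, integrating from $0$ gives
\[
W(z(t))\le\|z(0)\|-(\nu-\varepsilon)t+B
=\Big(1-\frac\varepsilon\nu\Big)\big(\|z(0)\|-\nu t\big)+\frac\varepsilon\nu\|z(0)\|+B .
\]
In both cases, $\|z\|\le\kappa W(z)$ yields the claim.
\end{proof}

\begin{theorem}\label{thm:grad}
Let $A=HK$ be Hurwitz, with $\kappa,\nu,t_S,b$ given by \eqref{eq:const} and \eqref{eq:b}.
\begin{enumerate}
\item[(i)] Every solution of the average system \eqref{eq:av} vanishes for all $t\ge t_S$.
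\item[(ii)] Let Assumption~\ref{ass:one} hold, put $c=6mh^2k^2\|H^{-1}\|$, and let $\omega$ be so large that $T\le\min\{2a/k,\nu/c\}$. Under the corrected law \eqref{eq:law}, every solution from every initial condition satisfies, for all $t\ge0$,
\[
\|\theta(t)-\theta^*\|\le b(t)+\rho,\qquad |y(t)-Q^*|\le h\,b(t)^2+h\rho^2,
\]
where
\[
\rho=(1+\kappa)a+\frac{2\pi\kappa\|H^{-1}\|\,c\,t_S}{\omega}.
\]
In particular, the corrected loop satisfies \eqref{eq:claim}.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:reach} with $z=\hat G_{\av}$ and $r=\varepsilon=\beta=0$.

For (ii), let $z=H\tilde\theta$ and $r=a/\|H^{-1}\|$. When $\|z\|>r$, we have $\|\tilde\theta\|+2a\le3\|H^{-1}\|\|z\|$. Since $\dot z\in HK\Sgn(g)$, inequality \eqref{eq:unit} and Lemma~\ref{lem:window} then give
\[
\Big\|\dot z-HK\frac z{\|z\|}\Big\|\le 2hk\,\frac{\|g-z\|}{\|z\|}\le cT .
\]
Lemma~\ref{lem:reach}, with $\varepsilon=cT$ and $\beta=0$, yields
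\[
\|\tilde\theta(t)\|\le\|H^{-1}\|\|z(t)\|\le b(t)+\kappa a+\kappa\|H^{-1}\|\,cT\,t_S .
\]
Adding $\|S\|\le a$ proves the input bound. The output bound follows from $|y-Q^*|\le\frac h2(b+\rho)^2\le hb^2+h\rho^2$.
\end{proof}

\begin{remark}
The frequency threshold does not depend on the initial condition. The coefficient of $1/\omega$ in $\rho$ depends on the initial error and, through $m$, on the amplitudes. Once $\omega$ is also large enough that $\|H^{-1}\|cTt_S\le a$, we simply have $\rho\le(1+2\kappa)a$.
\end{remark}

\section{Newton-based Unit Vector Extremum Seeking Control}

Following \cite{GKN,LROK}, the Hessian is demodulated by the matrix $N(t)$ with entries
\[
N_{ii}=-\frac8{a_i^2}\cos(2\omega_it),\qquad
N_{ij}=\frac2{a_ia_j}\big[\cos((\omega_i-\omega_j)t)-\cos((\omega_i+\omega_j)t)\big]\quad(i\ne j).
\]
The number $m_2=\max_t\|N(t)\|$ does not depend on $\omega$.

\begin{assumption}\label{ass:two}
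The $n^2$ numbers $2\omega_i$ $(1\le i\le n)$ and $\omega_i+\omega_j$, $|\omega_i-\omega_j|$ $(i<j)$ are pairwise distinct.
\end{assumption}

This excludes some resonances that the frequency condition printed in \cite{LROK} permits. For example, with $\omega'=(10,11,13,14)$, the coincidence $10+14=11+13$ mixes $H_{23}$ into the estimate of $H_{14}$.

\subsection{Newton-based Unit Vector Control Law}\label{sec:newtonlaw}

With $A=-K$ Hurwitz and $\omega_r>0$, the Newton law of \cite{LROK} is
\begin{equation}\label{eq:rawN}
u\in-K\Sgn(\Gamma My),\qquad \dot\Gamma=\omega_r\Gamma-\omega_r\Gamma(Ny)\Gamma .
\end{equation}
After setting $\Gamma=H^{-1}$, the average system assigned to it there is
\begin{equation}\label{eq:avN}
\dot{\tilde\theta}_{\av}\in-K\Sgn(\tilde\theta_{\av}),\qquad \tilde\theta_{\av}(0)=\tilde\theta(0),\qquad \hat G_{\av}=H\tilde\theta_{\av}.
\end{equation}
Theorem~2 of \cite{LROK} asserts finite-time convergence of \eqref{eq:avN} and the bounds \eqref{eq:claim}, with $t_S$ and $b$ replaced by
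\begin{equation}\label{eq:bN}
t_N=\|\tilde\theta(0)\|/\nu,\qquad b_N(t)=\kappa\big(\|\tilde\theta(0)\|-\nu t\big)_+ .
\end{equation}

These bounds fail as well. Take $n=1$, $H>0$, $Q^*>0$ and $\Gamma(0)=H^{-1}$. A solution of the scalar Riccati equation cannot reach its equilibrium $0$, so $\Gamma$ stays positive. Then \eqref{eq:rawN} reduces to \eqref{eq:raw} with gain $-K$, and Proposition~\ref{prop:stall} applies for as long as the solution exists.

\subsection{Closed-loop System}

The corrected Newton law again replaces each demodulated signal by its mean:
\begin{equation}\label{eq:lawN}
u\in-K\Sgn(\Gamma g),\qquad \dot\Gamma=\omega_r\Gamma-\omega_r\Gamma\mean{Ny}\Gamma .
\end{equation}
The window is initialized as in Section~\ref{sec:loop}. By the argument given there, solutions exist locally and continue while they remain bounded.

Under Assumptions~\ref{ass:one} and~\ref{ass:two}, the frozen output \eqref{eq:frozen} satisfies $\mean{Ny_0}=H$. Its first two terms contribute nothing, because $N$ is even with zero mean. Its last term equals
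\[
\frac14\sum_iH_{ii}a_i^2\big[1-\cos(2\omega_is)\big]
+\frac12\sum_{i<j}H_{ij}a_ia_j\big[\cos((\omega_i-\omega_j)s)-\cos((\omega_i+\omega_j)s)\big].
\]
These cosines are mutually orthogonal with mean square $1/2$, so $N_{ij}$ extracts exactly $H_{ij}$. For $kT\le2a$, the drift bound \eqref{eq:drift} now gives
\begin{equation}\label{eq:hess}
\|\mean{Ny}(t)-H\|\le m_2hkT\big(\|\tilde\theta(t)\|+2a\big).
\end{equation}

\subsection{Stability Analysis}

\begin{assumption}\label{ass:three}
The matrix $\Gamma(0)$ is invertible, and so is every matrix on the segment joining $\Gamma(0)^{-1}$ to $H$.
\end{assumption}

This holds when $\Gamma(0)$ is close to $H^{-1}$, the local setting of \cite{LROK}. It also holds when $\Gamma(0)$ and $H$ are both positive definite or both negative definite. Let $\gamma$ be the largest norm of the inverse of a matrix on the segment, let $d=\|\Gamma(0)^{-1}-H\|$, and put
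\begin{align*}
B&=4k\gamma d/\omega_r, & R&=\kappa\big(2\|\tilde\theta(0)\|+2a+B\big),\\
\delta&=m_2hk(R+2a), & c_N&=4k\gamma(3mhk+\delta).
\end{align*}

\begin{theorem}\label{thm:newton}
Let $A=-K$ be Hurwitz, with $\kappa,\nu,t_N,b_N$ given by \eqref{eq:const} and \eqref{eq:bN}.
\begin{enumerate}
\item[(i)] Every solution of the average system \eqref{eq:avN} vanishes for all $t\ge t_N$.
\item[(ii)] Let Assumptions~\ref{ass:one}--\ref{ass:three} hold, and let $\omega$ be so large that $T\le\min\{2a/k,\,1/(2\gamma\delta),\,\nu/c_N\}$. Under the corrected law \eqref{eq:lawN}, every maximal solution is defined for all $t\ge0$ and satisfies
\[
\|\theta(t)-\theta^*\|\le b_N(t)+\rho_N,\qquad |y(t)-Q^*|\le h\,b_N(t)^2+h\rho_N^2,
\]
where
\[
\rho_N=(1+\kappa)a+\frac{2\pi\kappa\,c_Nt_N}{\omega}+\frac{4\kappa k\gamma d}{\omega_r}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lem:reach} with $z=\tilde\theta_{\av}$ and $r=\varepsilon=\beta=0$.

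For (ii), let $[0,\tau)$ be the largest interval on which the solution exists and $\|\tilde\theta\|<R$. As in \cite{GKN}, we view $\Gamma$ as the inverse of the state of a linear filter. Let $Z$ solve $\dot Z=\omega_r(\mean{Ny}-Z)$ with $Z(0)=\Gamma(0)^{-1}$. Variation of constants and \eqref{eq:hess} give
\begin{equation}\label{eq:Z}
\big\|Z(t)-\big[H+e^{-\omega_rt}(Z(0)-H)\big]\big\|\le\delta T\le\frac1{2\gamma}.
\end{equation}
The bracket lies on the segment of Assumption~\ref{ass:three}. By the Neumann series, $Z$ is invertible and $\|Z^{-1}\|\le2\gamma$. Since $Z^{-1}$ solves the same Riccati initial value problem as $\Gamma$, we have $\Gamma=Z^{-1}$.

When $\|\tilde\theta\|>a$, Lemma~\ref{lem:window} and \eqref{eq:Z} yield
\[
\|\Gamma g-\tilde\theta\|=\big\|\Gamma\big[(g-H\tilde\theta)+(H-Z)\tilde\theta\big]\big\|
\le2\gamma\big[(3mhk+\delta)T+de^{-\omega_rt}\big]\|\tilde\theta\| .
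\]
By \eqref{eq:unit}, Lemma~\ref{lem:reach} applies to $z=\tilde\theta$ with $r=a$, $\varepsilon=c_NT$ and $\beta(t)=4k\gamma de^{-\omega_rt}$. Hence, on $[0,\tau)$,
\[
\|\tilde\theta(t)\|\le b_N(t)+\kappa\big(a+c_NTt_N+B\big)\le R-\kappa a .
\]
Thus $\|\tilde\theta\|$ stays away from $R$ and $\Gamma$ stays bounded, which forces $\tau=\infty$. The input and output bounds follow as in Theorem~\ref{thm:grad}.
\end{proof}

\begin{remark}
If $d=0$, or if $\omega_r\ge d/a$, then $\rho_N=\mathcal O(a+1/\omega)$, the order claimed in \cite{LROK}. The same is true for the choice $\omega_r=\omega$, which requires no knowledge of $d$, since $R$, $\delta$ and $c_N$ then stay bounded as $\omega\to\infty$.

For fixed $\omega_r$, the last term of $\rho_N$ cannot be omitted. Take $n=2$ and $H=K=P=I$, so that $\kappa=\nu=1$, with $\Gamma(0)^{-1}=\operatorname{diag}(1,2)$ and $\tilde\theta(0)=(1,1)^\top$. The cosine of the angle between $\Gamma g$ and $\tilde\theta$ starts at $3/\sqrt{10}<0.95$. By the speed bound, Lemma~\ref{lem:window} and \eqref{eq:Z}, it stays below $0.96$ on an interval $[0,t_1]$ for all large $\omega$, with $t_1\in(0,1]$ independent of $a$ and $\omega$. Hence $\|\tilde\theta(t_1)\|\ge b_N(t_1)+0.04\,t_1$.
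\end{remark}

\section{Numerical Example}

We evaluate the formulas above on the map used in \cite{LROK}; no simulation is involved. Let
\[
H=\begin{bmatrix}100&30\\30&20\end{bmatrix},\qquad Q^*=100,\qquad \theta^*=(2,4)^\top,
\]
and take $\theta(0)=(2.5,5)^\top$, $a_1=a_2=0.1$ and $\omega'=(7,5)$. The eigenvalues of $H$ are $10$ and $110$, so $y\ge100$. Under the original law \eqref{eq:raw}, Proposition~\ref{prop:stall} gives $y(jT)=137.5$ for every $j$, whatever the gain and frequency. The convergent simulations in \cite{LROK} list parameters $\omega_L'$ and $\omega_H'$ that do not occur in its equations. This suggests that the simulated loop contained low-pass and high-pass filters.

For the corrected gradient law with $K=-0.025I$ and $P=I$, we have $\kappa=1$, $\nu=0.25$ and $t_S\approx349$~s. Theorem~\ref{thm:grad} applies for $\omega\ge3.3\times10^3$~rad/s and gives $\rho\le0.283+2.82\times10^4/\omega$. These constants come from worst-case estimates and do not cover the low frequencies simulated in \cite{LROK}.

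For the corrected Newton law with $K=0.025I$, $P=I$ and $\Gamma(0)^{-1}=400I$, Assumptions~\ref{ass:two} and~\ref{ass:three} hold, with $\gamma=0.1$ and $d=390$. Here $t_N\approx45$~s, and the last term of $\rho_N$ is $3.9/\omega_r$.

\section{Conclusions}

The finite-time statements of \cite{LROK} about the average systems follow from one differential inequality for a norm. The statements about the actual loops are false as written, because normalizing the demodulated output keeps only the sign of the measurement. For quadratic maps and sufficiently high frequencies, averaging over one period before normalizing restores the claimed gradient bounds. It also restores the Newton bounds under nonresonance and initialization conditions, up to a term that a fast Riccati filter makes small. In both cases the bounded speed of the unit vector law takes the place of an averaging theorem. Dynamic plants, nonquadratic maps and measurement noise are not treated here.

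\end{document}
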